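# Oracle Inequalities and Optimal Aggregation for Principal Component Analysis without a Sparse Truth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse principal components are used to summarize data whose population eigenvectors need not be sparse. This paper determines how well one can compete with the best member of a dictionary of $k$-dimensional subspaces, with no assumption on the eigenvectors or the eigengaps. Consider sub-Gaussian data, fixed $k$, and a dictionary of complexity $H\le n$. Here $H\asymp\log M$ for $M$ subspaces, and $H\asymp s\log(ep/s)$ for all subspaces on $s$ variables. We give an exhaustive-search estimator whose expected excess reconstruction error is at most a constant times the root $r$ of

$$
nr=\sum_{j=1}^H\frac1{(\theta^\star-\lambda_{k+j})_++r}.
$$

The $\lambda_j$ are the population eigenvalues, and $\theta^\star$ is the Courant–Fischer value of $\lambda_k$ computed within the dictionary. In the worst case over finite dictionaries, this rate is minimax optimal for every sequence of gaps in $[0,1]$. For one sparse component and $\Delta=\theta^\star-\lambda_2>0$, the rate is at most of order $s\log(ep/s)/(n\Delta)$. It is attained with $2s$ variables, but not in general with $s$. When $n\Delta^2\gtrsim s^2\log p$, a polynomial-time estimator attains $s\log p/(n\Delta)$ without being given an initial value.

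**Keywords:** Principal component analysis; Aggregation; Misspecification; Minimax regret

## 1 Introduction

Sparse principal component analysis (PCA) looks for directions that explain much variance with few variables. Available methods include $\ell_1$ constraints (Jolliffe et al., 2003), regression formulations (Zou et al., 2006), semidefinite relaxation (d'Aspremont et al., 2005) and thresholded power iterations (Witten et al., 2009; Journée et al., 2010; Ma, 2013).

Most of the theory assumes that the population eigenvectors are sparse, and minimax rates are known in that case (Vu and Lei, 2012, 2013; Birnbaum et al., 2013; Cai et al., 2013). Oracle inequalities offer a way to drop this assumption, because they compare an estimator with the best sparse competitor. Elsener and van de Geer (2019) and Shi, Yang and Xue (2023) proved such inequalities with leading constant one and the fast remainder $s\log p/n$. Both the estimator and the competitor must, however, lie in a small ball around the true eigenvector. Lei and Vu (2015) gave a bound that needs no sparse truth, with the slow remainder $s\sqrt{\log p/n}$. For ordinary PCA, Blanchard et al. (2007) and Reiss and Wahl (2020) showed how the excess reconstruction error depends on the spectrum.

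These results leave open which remainder is achievable when the sparse model is simply wrong. The question arises even with a sparse truth, since one inexact deflation step can make the next eigenvector dense (Kumar et al., 2026). In regression, it is answered by the theory of aggregation (Tsybakov, 2003). Selecting one candidate is suboptimal there (Juditsky et al., 2008), while combining candidates gives a fast rate (Audibert, 2007; Lecué and Mendelson, 2009). That theory rests on strong convexity of the loss. The PCA risk is linear in the projector, so averaging projectors gains nothing.

This paper develops the corresponding theory for PCA. The contributions are as follows.

- On the methodology side, we combine candidates by taking their span. We select a committee of candidates that fit well and are spread out in nuclear norm, and then run ordinary PCA in its span. The procedure uses exhaustive search, but needs no knowledge of the spectrum.

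- On the theory side, we find the optimal rate of aggregation for sub-Gaussian data and any fixed number of components (Theorems 1 and 2). The relevant gaps are measured from the level $\theta^\star$ that the dictionary reaches. The usual eigengap cannot replace them when $p\gtrsim n^3$ (Theorem 3). When the competitor's own gap is positive, doubling the number of variables gives a fast rate (Theorem 4). For one component, so does a polynomial-time method once $n\Delta^2\gtrsim s^2\log p$ (Theorem 5).

Section 2 formulates the problem, Section 3 describes the estimators, and Section 4 states the results. Section 5 and the appendix contain the proofs.

**Notations.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The norms $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{v\in T}|\zeta^\top v|$, where $\zeta\sim N(0,I)$.

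Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k$ and the sub-Gaussian bound $K$ below. Likewise, $Z$ denotes a random variable $Z\ge1$ whose $q$-th moment is bounded in terms of $q,k,K$, for every $q$. Sums and products of such variables are of the same kind.

## 2 Preliminaries

Let $x_1,\dots,x_n$ be i.i.d. copies of a centered vector $x\in\mathbb R^p$, $p\ge2$. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j>p$. The matrix $\widehat\Sigma$ is the average of $x_ix_i^\top$ over the part of the sample in use, and $W=\widehat\Sigma-\Sigma$.

For a subspace $L$, let $\lambda_1(L)\ge\lambda_2(L)\ge\cdots$ be the eigenvalues of $\Sigma$ compressed to $L$, and put $V_k(L)=\sum_{j\le k}\lambda_j(L)$. By interlacing, $\lambda_j(L)\le\lambda_j$. *Rank-$k$ PCA in $L$* maximizes $\langle\widehat\Sigma,P\rangle$ over rank-$k$ orthogonal projectors with range in $L$.

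### 2.1 Revisiting Shi et al. (2023)

The linear manifold approximation risk of a projector is

$$
R(P)=\mathbb E\|x-Px\|_2^2=\operatorname{tr}\Sigma-\langle\Sigma,P\rangle .
$$

For a unit vector we write $R(\beta)=R(\beta\beta^\top)$. Shi et al. minimize an $\ell_1$-penalized empirical version of this risk. Their oracle inequality uses strong convexity on a ball around the leading eigenvector, whose radius is below $(\lambda_1-\lambda_2)/(14\lambda_1)$. It does not cover competitors outside that ball.

We instead fix a dictionary $\mathcal D$ of rank-$k$ projectors and study the regret

$$
\operatorname{Reg}(\widehat P)=R(\widehat P)-\min_{Q\in\mathcal D}R(Q).
$$

The estimator must have rank $k$, but it need not belong to $\mathcal D$.

**Assumption 1.**

*1.A (Sub-gaussianity).* $\sup_{\|u\|_2=1}\|u^\top x\|_{\psi_2}\le K$ for some $K\ge1$. In particular, $\lambda_1\le K^2$.

*1.B (Dictionary).* $\mathcal D$ is nonempty and compact. The range of each member lies in one of the known subspaces $E_1,\dots,E_M$, each of dimension at most $s$. The integer $H$ satisfies $s+\log M\le H\le n$, and $n\ge4$.

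A finite dictionary has $s=k$. The sparse dictionary $\mathcal D_s$ consists of all rank-$k$ projectors involving at most $s$ variables, and for it we take $H=\lceil2s\log(ep/s)\rceil$. Spans of $k$ orthogonal $s$-sparse components form a dictionary inside $\mathcal D_{ks}$.

### 2.2 Characterization of the remainder

Define the level of the dictionary and its gaps by

$$
\theta^\star=\max_{Q\in\mathcal D}\lambda_k(\operatorname{ran}Q),\qquad g_j=(\theta^\star-\lambda_{k+j})_+,\quad j=1,\dots,H. \tag{1}
$$

For $k=1$, $\theta^\star$ is the largest variance explained by a candidate.

For a finite nondecreasing sequence $\gamma$ of nonnegative numbers, let $r(\gamma)$ be the positive root of

$$
nr=\sum_j\frac1{\gamma_j+r}. \tag{2}
$$

The empty sequence has $r=0$. Our remainder is $r^\star=r(g)$.

**Lemma 1.** *Let $\gamma$ have length $m\ge1$, and let $r=r(\gamma)$.*

*(a) Increasing or deleting entries cannot increase $r$. Extending $\gamma$ to a nondecreasing sequence of length at most $Am$, $A\ge1$, multiplies $r$ by at most $A$.*

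*(b) Prefixing $J$ zeros adds at most $\sqrt{J/n}$.*

*(c) For $\delta\ge0$, $r((\gamma-\delta)_+)\le r+\sqrt{r\delta}$. If $\delta\le\gamma_1/2$, then also $r((\gamma-\delta)_+)\le2r$.*

Let $r_k(L)$ be the root of (2) for the gaps $\lambda_k(L)-\lambda_{k+j}(L)$, $1\le j\le\dim L-k$. If $\dim L\le CH$ and $\lambda_k(L)\ge\theta^\star-\delta$ with $\delta\ge0$, interlacing and Lemma 1 give

$$
r_k(L)\le C\,r((g-\delta)_+)\le C\big(r^\star+\sqrt{r^\star\delta}\big). \tag{3}
$$

## 3 Methodology

### 3.1 Estimation of the first PC

Ordinary PCA in a subspace $L$ of dimension $O(H)$ will turn out to cost only $r_k(L)$. It is therefore enough to find such a subspace containing a direction that is almost as good as the best candidate. We describe the construction for general $k$.

Let $\widetilde P$ maximize $\langle\widehat\Sigma,P\rangle$ over $\mathcal D$. A *committee* is a list of $2H$ members of $\mathcal D$, with repetitions allowed. Let $\bar P$ be its average, with eigenvalues $c_1\ge c_2\ge\cdots$. Its spread and its empirical loss are

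$$
\phi(\bar P)=\frac1{\sqrt n}\sum_{j>k}\sqrt{c_j},\qquad \widehat B(\bar P)=\langle\widehat\Sigma,\widetilde P-\bar P\rangle\ge0 .
$$

With the convention $0/0=0$, choose a committee that maximizes

$$
\frac{\phi(\bar P)^2}{\widehat B(\bar P)+\phi(\bar P)}. \tag{4}
$$

The *committee span* $L$ is the sum of the ranges of its members and of $\widetilde P$. For $k=1$, our estimator is PCA in $L$ on fresh data.

The reason for (4) is a dichotomy. If the nearly optimal candidates are tightly clustered, then $\widetilde P$ cannot overfit much. If they are widely spread, then their span contains a direction better than they are.

### 3.2 Estimation of further PCs

For $k\ge2$ there is a new difficulty. A subspace can explain much variance in total while its $k$-th direction is poor, and then $r_k(L)$ is large. One deflation step lets us replace that direction. The gain from the replacement pays for the larger rate.

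**Algorithm 1: Committee PCA**

Split the sample into four parts of size $\lfloor n/4\rfloor$. Step $i$ uses part $i$.

1. **[Committee]** Compute the committee span $L$ of $\mathcal D$. If $k=1$, set $L'=\{0\}$ and go to Step 4.
2. **[Deflation]** Let $N$ be rank-$(k-1)$ PCA in $L$.
3. **[Last component]** Compute the committee span $L'$ of the rank-one dictionary $\mathcal D'$ of all lines in the spaces $E_i\cap\ker N$.
4. **[PCA]** Output $\widehat P$, the rank-$k$ PCA in $L+L'$.

For $\mathcal D_s$, the output involves at most $(4H+2)s$ variables.

### 3.3 Two lighter estimators

The first estimator economizes on variables, in the spirit of the star algorithm of Audibert (2007). Let $\mathcal G$ be the set of rank-$k$ projectors with range in some $E_i+E_j$. Using the whole sample, define

$$
\widehat P_2\in\operatorname*{arg\,max}_{G\in\mathcal G}\ \langle\widehat\Sigma,G\rangle-\xi\|G-\widetilde P\|_F . \tag{5}
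$$

For $\mathcal D_s$, it involves at most $2s$ variables.

The second estimator has $k=1$ and runs in polynomial time. It rounds the relaxation of d'Aspremont et al. (2005) and then applies the soft-thresholded power method. Put $\tau=C_1\sqrt{\log p/n}$, $\rho=2(K+1)^2\tau$ and $\epsilon=s\rho$.

**Algorithm 2: Rounded Relaxation and Thresholding**

1. **[Relaxation]** Maximize $\langle\widehat\Sigma,X\rangle$, to within $\epsilon$, over $X\succeq0$ with $\operatorname{tr}X=1$ and $\|X\|_1\le s$. Set $\mu=\langle\widehat\Sigma,X\rangle-4\epsilon$.
2. **[Rounding]** Let $y$ be a leading unit eigenvector of $X^{1/2}(\widehat\Sigma-\mu I)X^{1/2}$. Set $a=X^{1/2}y$ and $u_0=a/\|a\|_2$.
3. **[Ascent]** Obtain $u_{t+1}$ by soft-thresholding $\widehat\Sigma u_t$ at level $\rho$ and normalizing. With $F(u)=u^\top\widehat\Sigma u-2\rho\|u\|_1$, output $\widehat\beta=u_t$ as soon as $F(u_{t+1})-F(u_t)\le n^{-2}$.

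If a normalization is undefined, or if $t$ exceeds $(K+1)^2n^2$, return any unit vector.

## 4 Theoretical Analysis

### 4.1 Bounds for the committee and the first component

Assumption 1 holds throughout Sections 4.1 and 4.2. We start with a standard curvature inequality; compare Vu and Lei (2013) and Reiss and Wahl (2020).

**Lemma 2.** *Let $A$ have range in $L$, with $0\preceq A\preceq I$ and $\operatorname{tr}A=k$. Let $c_j$ be either the ordered eigenvalues of $A$, or its diagonal entries in an ordered eigenbasis of $\Sigma$ compressed to $L$. Then*

$$
V_k(L)-\langle\Sigma,A\rangle\ge\sum_{j>k}\{\lambda_k(L)-\lambda_j(L)\}\,c_j .
$$

The next lemma explains why $O(H)$ committee members suffice. The width of a set of complexity $H$ is witnessed by $H$ of its points.

**Lemma 3.** *Let $T$ be a compact subset of a union of $M$ subspaces of dimension at most $s$, and let $H\ge s+\log M$. Then*

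$$
w(T)\le\frac5{\sqrt H}\max_{v_1,\dots,v_H\in T}\big\|[v_1,\dots,v_H]\big\|_* .
$$

Let $P^\star$ minimize $R$ over $\mathcal D$. Put $B(P)=\langle\Sigma,P^\star-P\rangle$ and

$$
T(\varepsilon)=\{(I-P^\star)u:\ u\in\operatorname{ran}P,\ \|u\|_2\le1,\ P\in\mathcal D,\ B(P)\le\varepsilon\}.
$$

The following localization bound is in the style of Koltchinskii (2006). In it and in Lemma 5, the sample has size at least $\lfloor n/4\rfloor$.

**Lemma 4.** *Suppose that $\varepsilon_0>0$ and $w(T(\varepsilon))\le30\sqrt{n\varepsilon\varepsilon_0}$ for all $\varepsilon\ge\varepsilon_0$. Then*

$$
|\langle W,P-P^\star\rangle|\le\tfrac12B(P)+Z\varepsilon_0\quad\text{for all }P\in\mathcal D. \tag{6}
$$

*In particular, $B(\widetilde P)\le2Z\varepsilon_0$. This remains true if the dictionary only satisfies $s+\log M\le Cn$.*

**Lemma 5.** *Let $L$ be a fixed subspace with $k\le\dim L\le CH$. The rank-$k$ PCA $P$ in $L$ satisfies $V_k(L)-\langle\Sigma,P\rangle\le Zr_k(L)$.*

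The central step is that the approximation error of the committee span is no larger than the cost of running PCA in it.

**Proposition 1.** *The committee span satisfies*

$$
\langle\Sigma,P^\star\rangle-V_k(L)\le Zr_k(L).
$$

*For $k=1$, it follows that $\theta^\star-\lambda_1(L)\le Zr^\star$.*

### 4.2 Bounds for further components

**Theorem 1 (Oracle inequality for every spectrum).** *Under Assumption 1, the output of Algorithm 1 satisfies*

$$
\mathbb E\Big[R(\widehat P)-\min_{Q\in\mathcal D}R(Q)\Big]_+\le Cr^\star,
$$

*where $C$ depends only on $k$ and $K$.*

Equation (2) and Lemma 1 give an explicit form.

**Corollary 1.** *If $\theta^\star-\lambda_{k+J+1}\ge\Delta>0$ for some $J\ge0$, then*

$$
\mathbb E[\operatorname{Reg}(\widehat P)]_+\le C\min\left\{\sqrt{\frac Hn},\ \sqrt{\frac Jn}+\frac H{n\Delta}\right\}. \tag{7}
$$

Thus a few competing eigenvalues cost only $\sqrt{J/n}$, whether or not their eigenvectors are dense. The search over the dictionary is still paid for at the fast rate.

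Intermediate exponents also occur. If $g_j\asymp(j/H)^\alpha$ with fixed $\alpha>1$, and $H\le n\le H^{2\alpha}$, then (2) gives $r^\star\asymp(H/n)^{\alpha/(2\alpha-1)}$.

### 4.3 Lower bounds

**Theorem 2 (Optimality for every sequence of gaps).** *Let $1\le m\le n$, $p\ge k+m$ and $0\le\gamma_1\le\dots\le\gamma_m\le1$. There is a dictionary of $2^m$ rank-$k$ projectors with the following property. Every estimator has*

$$
\mathbb E\operatorname{Reg}\ge r(\gamma)/128
$$

*under some $N(0,\Sigma)$ with $I\preceq\Sigma\preceq4I$ and $g_j\ge\gamma_j$ for all $j\le m$.*

If $m+k\le n$, Theorem 1 with $H=m+k$ and Lemma 1(a) give the upper bound $Cr(\gamma)$ for every dictionary of this size. Hence $r(\gamma)$ is the optimal rate of aggregation. In the proof of Theorem 2, the principal subspace belongs to the dictionary. Misspecification therefore costs only a constant factor once the gaps are measured from $\theta^\star$.

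**Theorem 3 (The sparse dictionary).** *Let $k=1$, $\mathcal D=\mathcal D_s$, $2\le s\le p/3$, $H\le n$ and $0<\Delta\le1$. Each statement concerns the worst-case expected regret over the laws $N(0,\Sigma)$ with $I\preceq\Sigma\preceq4I$ and the stated properties.*

*(a) Let $0\le J<s$ and $\theta^\star-\lambda_{J+2}\ge\Delta$. No estimator improves on (7) by more than a constant factor.*

*(b) Let $p\ge C_0n^3$ for a large absolute constant $C_0$. Let $\Sigma-I$ have rank one, with $\lambda_1-\lambda_2\ge1$ and $\theta^\star-\lambda_2\ge\Delta$. Every estimator has regret at least $c\min\{\sqrt{H/n},\,H/(n\Delta)\}$.*

*(c) Let $\theta^\star-\lambda_2\ge1/2$. Every estimator with $s$-sparse output has regret at least $\sqrt{s/n}/32$.*

By (b), the local inequality of Shi et al. cannot be extended to all competitors with the eigengap in its denominator, whatever estimator is used. By (c), best-subset PCA is polynomially suboptimal when the truth is not $s$-sparse.

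### 4.4 Bounds for the lighter estimators

In this subsection the constants depend only on $K$. For $Q\in\mathcal D$, let $\Delta(Q)=(\lambda_k(\operatorname{ran}Q)-\lambda_{k+1})_+$.

**Theorem 4 (Doubling the support).** *Under Assumption 1, take $\xi=C_2\sqrt{kH/n}$ with $C_2$ large enough. With probability at least $1-2e^{-H}$,*

$$
R(\widehat P_2)\le\min_{Q\in\mathcal D}\left[R(Q)+\min\left\{\xi\sqrt{2k},\ \frac{7\xi^2}{\Delta(Q)}\right\}\right].
$$

*For Gaussian data with $ks\le n$, one may take $\xi=C_2\sqrt{(ks+H)/n}$.*

**Theorem 5 (Polynomial time).** *Suppose Assumption 1.A holds and $C_1$ is large enough. Fix a unit vector $v$ with $\|v\|_0\le s$ and $\Delta=v^\top\Sigma v-\lambda_2\ge24s\rho$. With probability at least $1-C/p$, the output of Algorithm 2 satisfies*

$$
R(\widehat\beta)\le R(v)+C\,\frac{\|v\|_0\log p}{n\Delta}.
$$

The competitor need not be near the leading eigenvector. It only has to explain more variance than the second one, by the stated margin. This margin amounts to $n\Delta^2\gtrsim s^2\log p$. Up to the logarithm, that is the planted-clique threshold already present in the well-specified model (Berthet and Rigollet, 2013; Brennan and Bresler, 2019).

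## 5 Collection of technical proofs

We use four known facts.

**(F1)** Fix a subspace of dimension $d$ and let $z\ge0$. With probability at least $1-2e^{-z}$, the compression of $W$ to it has norm at most $C\{\sqrt{(d+z)/n}+(d+z)/n\}$. This is Bernstein's inequality with a net (Vershynin, 2018).

**(F2)** If $T$ has radius $b=\sup_{v\in T}\|v\|_2$, then

$$
\sup_{v\in T}|v^\top Wv|\le Z\{b\,w(T)/\sqrt n+w(T)^2/n\}.
$$

This is Theorem 5.5 of Dirksen (2015), combined with the majorizing measure theorem (Talagrand, 2014) and $b\le Cw(T)$.

**(F3)** Let $2\le s\le p/3$ and $0<\eta\le1$. For data from $N(0,I+\eta uu^\top)$, every estimator, randomized or not, satisfies

$$
\sup_u\mathbb E\sin^2(\widehat u,u)\ge c\min\{1,\ s\log(ep/s)/(n\eta^2)\}.
$$

The supremum is over $s$-sparse unit vectors (Vu and Lei, 2012; Cai et al., 2013).

**(F4)** Let $\omega$ be uniform on a sign cube, with data from $N(0,\Sigma_\omega)$ and $\Sigma_\omega\succeq I$. Suppose that flipping one sign changes $\Sigma_\omega$ by at most $1/(2n)$ in squared Frobenius norm. Neighboring laws then have Kullback–Leibler divergence at most $1/4$. By Pinsker's inequality, any estimate of a sign errs with probability at least $1/4$. This is Assouad's method.

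### 5.1 Proof of Proposition 1

Let $\varepsilon_0$ be the maximum of $\phi^2/(B+\phi)$ over all committees. This number is not random. If it is zero, $\mathcal D$ has one element and there is nothing to prove.

**I. The width of the nearly optimal set.** Let $\varepsilon\ge\varepsilon_0$, and take $H$ points $(I-P^\star)u_i$ of $T(\varepsilon)$, with $u_i\in\operatorname{ran}P_i$. Form a committee from $P_1,\dots,P_H$ and $H$ copies of $P^\star$. Its spread satisfies $\phi^2\le\varepsilon_0(\varepsilon+\phi)$, so $\phi\le2\sqrt{\varepsilon\varepsilon_0}$.

Let $\Pi$ project onto $k$ leading eigenvectors of $\bar P$, and let $U=[u_1,\dots,u_H]$. We have $\bar P\succeq UU^\top/(2H)$ and $\bar P\succeq P^\star/2$. Monotonicity of $A\mapsto\operatorname{tr}A^{1/2}$ gives

$$
\|(I-\Pi)U\|_*\le\sqrt{2Hn}\,\phi,\qquad \|(I-\Pi)P^\star\|_*\le\sqrt{2n}\,\phi .
$$

Since $\Pi$ and $P^\star$ have equal rank, $(I-\Pi)P^\star$ and $(I-P^\star)\Pi$ have the same singular values. Also $\|U\|_{\rm op}\le\sqrt H$. Therefore

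$$
\|(I-P^\star)U\|_*\le\|(I-\Pi)U\|_*+\|(I-P^\star)\Pi\|_*\|U\|_{\rm op}\le2\sqrt{2Hn}\,\phi .
$$

The set $T(\varepsilon)$ lies in the union of the spaces $(I-P^\star)E_i$. Lemma 3 yields $w(T(\varepsilon))\le30\sqrt{n\varepsilon\varepsilon_0}$, so (6) holds. We keep its variable $Z$ fixed in Steps II and III.

**II. The selected committee.** Inequality (6) extends to averages. It also gives $0\le\langle\widehat\Sigma,\widetilde P-P^\star\rangle\le Z\varepsilon_0$. Hence every committee satisfies

$$
\widehat B\le\tfrac32B+2Z\varepsilon_0,\qquad B\le2\widehat B+2Z\varepsilon_0 .
$$

A committee attaining $\varepsilon_0$ has $\phi\ge\varepsilon_0$, and thus $\widehat B+\phi\le3Z(B+\phi)$. So the maximum in (4) is at least $\varepsilon_0/(3Z)$. The selected committee then has $\phi\ge\varepsilon_0/(3Z)$, and

$$
B\le6Z^2(\widehat B+\phi)\le18Z^3\phi^2/\varepsilon_0 . \tag{8}
$$

**III. The span.** Let $t=\langle\Sigma,P^\star\rangle-V_k(L)$. We may assume $t>r_k(L)$. Lemma 2 gives

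$$
B\ge t+\sum_{j>k}\{\lambda_k(L)-\lambda_j(L)\}c_j>0 .
$$

Since $\sum_jc_j=k$, we get $\sum_{j>k}\{\lambda_k(L)-\lambda_j(L)+t\}c_j\le kB$. By the Cauchy–Schwarz inequality,

$$
\phi^2\le\frac{kB}n\sum_{k<j\le\dim L}\frac1{\lambda_k(L)-\lambda_j(L)+t}\le kB\,r_k(L).
$$

Together with (8), this gives $\varepsilon_0\le18kZ^3r_k(L)$. The range of $\widetilde P$ lies in $L$, so

$$
t\le B(\widetilde P)\le2Z\varepsilon_0\le36kZ^4r_k(L).
$$

**IV. The case $k=1$.** Here $t=\theta^\star-\lambda_1(L)$. If $t>0$, then (3) with $\delta=t$ gives $t\le Z(r^\star+\sqrt{r^\star t})$ for a new $Z$. Solving for $t$ proves the second claim. ∎

### 5.2 Proof of Theorem 1

We apply each result conditionally on the earlier parts of the sample. All subspaces used have dimension at most $6kH$. Put

$$
\delta=(\theta^\star-\lambda_k(L))_+,\qquad r'=r((g-\delta)_+)\ge r^\star .
$$

By (3), both $r_k(L)$ and $r_k(L+L')$ are at most $Cr'$. Proposition 1 and Lemma 5 give

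$$
\operatorname{Reg}(\widehat P)\le Zr'-\{V_k(L+L')-V_k(L)\}\le Zr'. \tag{9}
$$

If $k=1$, then $\delta\le Zr^\star$ by Proposition 1, and Lemma 1(c) finishes the proof.

Let $k\ge2$. On the event $\delta\le g_1/2$ we have $r'\le2r^\star$, and (9) suffices. For the remaining event we bound the gain from $L'$.

The gaps defining $r_{k-1}(L)$ dominate those defining $r_k(L)$ with one zero prefixed. By Lemmas 1(b) and 5,

$$
\langle\Sigma,N\rangle\ge V_{k-1}(L)-Z(r'+n^{-1/2}).
$$

A $k$-dimensional subspace attaining $\theta^\star$ meets $\ker N$ nontrivially. So the level of $\mathcal D'$ is at least $\theta^\star$. Its gaps therefore dominate the first $H$ entries of $g$ with $k-1$ zeros prefixed. The rank-one case of Proposition 1 gives

$$
\lambda_1(L')\ge\theta^\star-Z(r^\star+n^{-1/2}).
$$

Since $L'\subset\ker N$, we have $V_k(L+L')\ge\langle\Sigma,N\rangle+\lambda_1(L')$. On the event $\delta>g_1/2$ we have $\delta=\theta^\star-\lambda_k(L)$, so (9) becomes

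$$
\operatorname{Reg}(\widehat P)\le Z(r'+n^{-1/2})-\delta .
$$

On this event, $nr^\star\ge1/(g_1+r^\star)\ge1/(2\delta+r^\star)$, and hence $n^{-1/2}\le r^\star+\sqrt{2r^\star\delta}$. Lemma 1(c) now gives

$$
\operatorname{Reg}(\widehat P)\le Z\big(2r^\star+3\sqrt{r^\star\delta}\big)-\delta\le5Z^2r^\star .
$$

Taking expectations of positive parts completes the proof. ∎

### 5.3 Proof of Theorem 2

First let $k=1$, and index the coordinates from $0$. Put

$$
r=r(\gamma)\le1,\qquad h_j=\gamma_j+r,\qquad a_j=\frac1{4\sqrt n\,h_j}.
$$

By (2), $\sum_jh_ja_j^2=r/16$, and hence $\|a\|_2\le1/4$. For $\omega\in\{\pm1\}^m$, set $\Sigma_\omega=4I-A_\omega$, where $A_\omega$ is the symmetric matrix with

$$
u^\top A_\omega u=\sum_{j=1}^mh_j(u_j-\omega_ja_ju_0)^2+3\sum_{j>m}u_j^2 .
$$

We have $0\preceq A_\omega\preceq3I$. The kernel of $A_\omega$ is the line through $e_0+\sum_j\omega_ja_je_j$, and these $2^m$ lines form the dictionary. Thus $\theta^\star=4$, and the regret of a unit vector $u$ is $u^\top A_\omega u$.

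Deleting coordinate $0$ from $A_\omega$ leaves $\operatorname{diag}(h_1,\dots,h_m,3,\dots,3)$. Interlacing gives $g_j\ge h_j\ge\gamma_j$ for $j\le m$, and $g_j\ge3$ for $j>m$. Flipping $\omega_j$ changes two entries of $\Sigma_\omega$ by $1/(2\sqrt n)$ each, so (F4) applies.

Given an estimate $u$, let $\widehat\omega_j$ be the sign of $u_0u_j$. We claim that

$$
u^\top A_\omega u\ge\tfrac12\sum_jh_ja_j^2\,\mathbf 1\{\widehat\omega_j\ne\omega_j\}.
$$

If $u_0^2\ge1/2$, this holds term by term. Otherwise the left side is at least $r(2^{-1/2}-1/4)^2$, while the right side is at most $r/32$. By (F4), the average regret is at least $r/128$.

For $k\ge2$, adjoin $k-1$ independent coordinates of variance $4$, and include them in every candidate. The range of any estimate contains a unit vector $u$ that vanishes on these coordinates. The estimate explains variance at most $4(k-1)+u^\top\Sigma_\omega u$, so the same bound holds. ∎

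### 5.4 Proof of Theorem 3

Put $\eta=\max\{\Delta,\sqrt{H/n}\}\le1$. Then $H/(n\eta)=\min\{\sqrt{H/n},H/(n\Delta)\}$.

**(a)** For $J\ge1$, use the construction of Section 5.3 with $m=J$ and $\gamma=0$. Its leading eigenvectors are $s$-sparse and $g_{J+1}\ge3$. This gives the lower bound $\sqrt{J/n}/128$.

For $\Sigma=I+\eta uu^\top$ with $s$-sparse $u$, the regret is $\eta\sin^2(\widehat u,u)$. So (F3) gives the lower bound $cH/(n\eta)$. The larger of the two bounds has the order of (7).

**(b)** Split the coordinates into blocks of sizes $p_1=\lfloor p/2\rfloor$ and $p_2=p-p_1$. Let $\Sigma=I+bb^\top$ with $b=(\sqrt\eta\,u,f)$. Here $u$ is an $s$-sparse unit vector, and $f$ is uniform on $\{\pm p_2^{-1/2}\}^{p_2}$. Then $\lambda_1-\lambda_2=1+\eta$ and $\theta^\star\ge1+\eta$.

Let $\widehat u$ and $\widehat f$ be the two blocks of an estimate, each normalized to unit length (arbitrarily if it is zero). By the Cauchy–Schwarz inequality,

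$$
\operatorname{Reg}\ge\eta\sin^2(\widehat u,u)-(\widehat f^\top f)^2 . \tag{10}
$$

Write $x_i=\zeta_ib+\text{noise}$, with $\zeta\sim N(0,I_n)$ and standard Gaussian noise. Given $\zeta$, the data columns $Y_j$ of the second block are independent, and independent of the first block. Each is an equal mixture of $N(\pm\zeta/\sqrt{p_2},I_n)$.

Given $\zeta$ and the data, the entries of $f$ are independent, with means $p_2^{-1/2}\tanh(\zeta^\top Y_j/\sqrt{p_2})$. Therefore

$$
\mathbb E(\widehat f^\top f)^2\le\frac{1+\mathbb E(\zeta^\top Y_1)^2}{p_2}\le\frac{3n}{p_2}.
$$

Let $\mathbb P_u$ be the law of the data, averaged over $f$. Let $\mathbb Q_u$ be the law obtained when the second block is replaced by independent standard Gaussian noise. Given $\zeta$, one column has $\chi^2$-divergence $\cosh(\|\zeta\|_2^2/p_2)-1$ from such noise. Thus

$$
\mathrm{KL}(\mathbb P_u,\mathbb Q_u)\le p_2\,\mathbb E\log\cosh(\|\zeta\|_2^2/p_2)\le\frac{\mathbb E\|\zeta\|_2^4}{2p_2}\le\frac{2n^2}{p_2}.
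$$

For a statistic $0\le\ell\le1$, the triangle inequality in $L^2$ and the Hellinger bound give $(\mathbb E_{\mathbb Q_u}\ell)^{1/2}\le(\mathbb E_{\mathbb P_u}\ell)^{1/2}+\mathrm{KL}^{1/2}$. Take $\ell=\sin^2(\widehat u,u)$ and apply (F3) under $\mathbb Q_u$. By (10), some $u$ and $f$ give

$$
\mathbb E\operatorname{Reg}\ge\frac{cH}{n\eta}-\frac{5n^2}{p_2}.
$$

Since $H/(n\eta)\ge1/n$, the last term is absorbed when $C_0$ is large.

**(c)** Let $\kappa=\frac14\sqrt{s/n}$ and $\Sigma_\omega=I+bb^\top$, where

$$
b_{2i-1}=\sqrt{\frac{1+\kappa\omega_i}{2s}},\qquad b_{2i}=\sqrt{\frac{1-\kappa\omega_i}{2s}}\qquad(i\le s),
$$

and all other entries vanish. Then $\|b\|_2=1$ and $\theta^\star-\lambda_2=(1+\kappa)/2$. One flip changes $b$ by at most $2\kappa^2/s$ in squared norm. It therefore changes $\Sigma_\omega$ by at most $1/(2n)$ in squared Frobenius norm.

Let $S_\omega$ index the $s$ largest entries of $b$. An estimate supported on a set $S$ of size $s$ explains variance at most $1+\|b_S\|_2^2$. Its regret is thus at least $\kappa|S\triangle S_\omega|/(2s)$. Estimate $\omega_i$ according to whether $2i-1\in S$. By (F4), $\mathbb E|S\triangle S_\omega|\ge s/4$, so the average regret is at least $\kappa/8$. ∎

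### 5.5 Proof of Theorem 4

A difference of two members of $\mathcal G$ has rank at most $2k$. Its range lies in one of $M^4$ subspaces of dimension at most $4s$. By (F1), with probability at least $1-2e^{-H}$,

$$
|\langle W,G-G'\rangle|\le\xi\|G-G'\|_F\qquad\text{for all }G,G'\in\mathcal G. \tag{11}
$$

For Gaussian data, $x^\top Dx-\mathbb Ex^\top Dx$ has $\psi_1$-norm at most $C\|D\|_F$. On each of these subspaces, the matrices of rank at most $2k$ and unit Frobenius norm have a $1/4$-net of size $e^{Cks}$ (Candès and Plan, 2011, Lemma 3.1). The approximation error splits into two orthogonal matrices of rank at most $2k$, so the supremum is at most twice the maximum over the net. Bernstein's inequality then gives (11) with the smaller $\xi$.

Assume (11). By (5), every $G\in\mathcal G$ satisfies

$$
\langle\Sigma,\widehat P_2-\widetilde P\rangle\ge\langle\widehat\Sigma,\widehat P_2-\widetilde P\rangle-\xi\|\widehat P_2-\widetilde P\|_F\ge\langle\Sigma,G-\widetilde P\rangle-2\xi\|G-\widetilde P\|_F. \tag{12}
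$$

Fix $Q\in\mathcal D$. The definition of $\widetilde P$ gives $R(\widetilde P)\le R(Q)+\xi\|\widetilde P-Q\|_F$. Taking $G=\widetilde P$ in (12) proves the bound $\xi\sqrt{2k}$.

Now let $\Delta=\Delta(Q)>0$ and $L=\operatorname{ran}\widetilde P+\operatorname{ran}Q$. Let $G$ be the population rank-$k$ PCA in $L$. By interlacing, $\lambda_k(L)-\lambda_j(L)\ge\Delta$ for $j>k$. Put $a=\|G-\widetilde P\|_F$, $b=\|G-Q\|_F$ and $\Gamma=R(Q)-R(G)$. The diagonal version of Lemma 2 gives

$$
\Delta b^2/2\le\Gamma,\qquad \Delta a^2/2\le R(\widetilde P)-R(G)\le\Gamma+\xi(a+b).
$$

Averaging these two lower bounds on $\Gamma$ and using (12),

$$
R(\widehat P_2)-R(Q)\le2\xi a-\Gamma\le\tfrac52\xi a+\tfrac12\xi b-\tfrac\Delta4(a^2+b^2)\le7\xi^2/\Delta .\qquad∎
$$

### 5.6 Proof of Theorem 5

**I. The good event.** With probability at least $1-C/p$, we have $\|W\|_\infty\le\tau$, $\|Wv\|_\infty\le\tau$ and

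$$
|d^\top Wd|\le\tau\|d\|_1\|d\|_2+\tau^2\|d\|_1^2\qquad\text{for all }d. \tag{13}
$$

The first two bounds follow from (F1) and a union bound. For (13), apply (F1) to all sets of at most $2q$ coordinates, simultaneously for all $q\le p$. Then sort $d$ by magnitude into blocks of size $q=\lceil\|d\|_1^2/\|d\|_2^2\rceil$. The Euclidean norms of these blocks sum to at most $2\|d\|_2$, which gives (13).

We work on this event. Note that $\rho\ge8\tau$, $\epsilon\le\Delta/24$ and $s\tau\le1$.

**II. Rounding.** The matrix $vv^\top$ is feasible, so $\mu\ge v^\top\Sigma v-6\epsilon>\lambda_2$. Hence $X^{1/2}(\Sigma-\mu I)X^{1/2}$ has at most one positive eigenvalue. Its trace is at least $3\epsilon$, and therefore so is its largest eigenvalue.

For any unit vector $y$, the vector $a=X^{1/2}y$ satisfies $aa^\top\preceq X$. Testing this against the signs of $a$ gives $\|a\|_1^2\le s$, so $|a^\top Wa|\le\epsilon$. Also $\|a\|_2\le1$. The selected $a$ thus satisfies

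$$
a^\top(\widehat\Sigma-\mu I)a\ge2\epsilon,\qquad K^2\|a\|_2^2\ge a^\top(\Sigma-\mu I)a\ge\epsilon .
$$

It follows that

$$
F(u_0)\ge\mu+\frac{2\epsilon}{\|a\|_2^2}-\frac{2\rho\sqrt s}{\|a\|_2}\ge\mu,\qquad \tau\|u_0\|_1\le\frac{\tau K}{\sqrt\rho}\le1 .
$$

**III. Ascent.** Suppose $F(u_t)\ge\mu$ and $\tau\|u_t\|_1\le1$. The thresholded vector has norm

$$
\nu=\max_{\|u\|_2\le1}\{u^\top\widehat\Sigma u_t-\rho\|u\|_1\}\ge F(u_t)>0 .
$$

Moreover, $\widehat\Sigma u_t=\nu u_{t+1}+\rho z$ for some $z\in\partial\|u_{t+1}\|_1$. Since $\widehat\Sigma\succeq0$,

$$
F(u_{t+1})-F(u_t)\ge\nu\|u_{t+1}-u_t\|_2^2+2\rho(\|u_t\|_1-z^\top u_t)\ge0. \tag{14}
$$

By (13), every unit vector has $u^\top\widehat\Sigma u\le(K+\tau\|u\|_1)^2$. Hence

$$
\nu+\rho\|u_{t+1}\|_1=u_{t+1}^\top\widehat\Sigma u_t\le(K+1)(K+\tau\|u_{t+1}\|_1).
$$

The choice of $\rho$ gives $\tau\|u_{t+1}\|_1\le1$ and $\nu\le(K+1)^2$. By induction, $\mu\le F(u_t)\le(K+1)^2$ for all $t$. So the stopping rule is met within the allowed number of steps.

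Let $u=\widehat\beta$. For either sign of $v$, put $h=v-(u^\top v)u$. Since $h\perp u$ and $\|h\|_2\le1$, inequality (14) and the stopping rule give

$$
h^\top\widehat\Sigma u\le\rho\|v\|_1-\rho(u^\top v)\|u\|_1+C/n. \tag{15}
$$

**IV. The oracle inequality.** Assume $e=R(u)-R(v)>0$. By (13), $|u^\top Wu|\le\rho\|u\|_1/2$. Combining this with $F(u)\ge v^\top\Sigma v-6\epsilon$ gives

$$
e+\tfrac32\rho\|u\|_1\le6\epsilon .
$$

In particular, $e\le\Delta/2$ and $\rho\|u\|_1\le4\epsilon$.

Let $A=\Sigma-\lambda_2I$ and $\alpha=u^\top Au=\Delta-e$. The matrix $A$ has at most one positive eigenvalue, so the $A$-Gram matrix of $u,v$ is not positive definite. This gives the reverse Cauchy–Schwarz inequality $(u^\top Av)^2\ge\alpha\Delta$. Choose the sign of $v$ so that $u^\top Av\ge0$, and put $d=v-u$. Then

$$
h^\top\Sigma u=u^\top Av-\alpha u^\top v\ge\sqrt{\alpha\Delta}-\alpha+\frac\alpha2\|d\|_2^2\ge\frac e3+\frac\Delta4\|d\|_2^2. \tag{16}
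$$

We have $h=d+\frac12\|d\|_2^2u$, $\|d\|_2\le2$ and $\tau\|d\|_1\le2$. Therefore

$$
|h^\top Wu|\le|d^\top Wv|+|d^\top Wd|+\tfrac12\|d\|_2^2|u^\top Wu|\le\rho\|d\|_1+\epsilon\|d\|_2^2 .
$$

Combining this with (15) and (16),

$$
\frac e3+\Big(\frac\Delta4-3\epsilon\Big)\|d\|_2^2\le\rho(\|v\|_1-\|u\|_1+\|d\|_1)+\frac Cn\le2\rho\sqrt{\|v\|_0}\,\|d\|_2+\frac Cn .
$$

Since $3\epsilon\le\Delta/8$, we obtain $e\le24\rho^2\|v\|_0/\Delta+C/n$. The last term is absorbed because $\Delta\le K^2$. ∎

## 6 Conclusion

Oracle inequalities for PCA need neither sparse eigenvectors nor separated eigenvalues. For sub-Gaussian data and a fixed number of components, the optimal rate of aggregation is the root of (2), with gaps measured from the level that the dictionary reaches.

Three questions remain open.

1. We have not determined the optimal dependence on $k$ in Theorem 1.
2. For the particular dictionary $\mathcal D_s$, we proved matching lower bounds only for the classes in Theorem 3.
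3. The polynomial-time guarantee covers one component with a positive gap, and it does not bound the support of the output. It is not known how much of Theorem 1 can be attained efficiently.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

For $x>0$, the root of (2) is at most $x$ exactly when $\sum_j(\gamma_j+x)^{-1}\le nx$. This gives the monotonicity in (a). The terms of the sum are nonincreasing in $j$, so an extension multiplies the sum by at most $A$. Testing $x=Ar$ completes (a). For (b), test $x=r+\sqrt{J/n}$.

For (c), use

$$
\frac1{(\gamma_j-\delta)_++x}\le\frac{1+\delta/x}{\gamma_j+x}.
$$

At $x=r+\sqrt{r\delta}$, the sum is at most $nr(1+\delta/x)\le nx$. If $\delta\le\gamma_1/2$, then $\gamma_j-\delta+2r\ge(\gamma_j+r)/2$, and we test $x=2r$. ∎

### A.2 Proof of Lemma 2

In both cases $c_j\in[0,1]$, $\sum_jc_j=k$ and $\langle\Sigma,A\rangle\le\sum_j\lambda_j(L)c_j$. For eigenvalues, the last bound is von Neumann's trace inequality. Thus

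$$
V_k(L)-\langle\Sigma,A\rangle\ge\sum_{j\le k}\lambda_j(L)(1-c_j)-\sum_{j>k}\lambda_j(L)c_j .
$$

The first sum is at least $\lambda_k(L)\sum_{j>k}c_j$. ∎

### A.3 Proof of Lemma 3

Let $f_t$ be the largest nuclear norm of a matrix with $t$ columns from $T$, with $f_0=0$. Put $\gamma=f_H/H$. We may assume $\gamma>0$. There is a $t<H$ with $f_{t+1}-f_t\le\gamma$. Let $V$ attain $f_t$, and put $S=VV^\top$.

Fix $v\in T$ and let $A=(S+vv^\top)^{1/2}$, so that $\operatorname{tr}A\le f_{t+1}$. Taking inverses on the range of $A$,

$$
f_t=\operatorname{tr}S^{1/2}\le\tfrac12\{\operatorname{tr}A+\operatorname{tr}(A^{-1}S)\}=\operatorname{tr}A-\tfrac12v^\top A^{-1}v .
$$

Hence $vv^\top\preceq2\gamma A$, and so $(A-\gamma I)^2\preceq S+\gamma^2I$. The square root is operator monotone, which gives $A\preceq S^{1/2}+2\gamma I$. Therefore

$$
vv^\top\preceq A_1+A_2,\qquad A_1=2\gamma S^{1/2},\quad A_2=4\gamma^2I,
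$$

where $A_1$ and $A_2$ do not depend on $v$.

Put $y=(A_1+A_2)^{-1}v$. Then $v=A_1y+A_2y$ and $y^\top(A_1+A_2)y\le1$.

The vectors $A_1y$ lie in an ellipsoid of width at most $\sqrt{\operatorname{tr}A_1}\le\gamma\sqrt{2H}$. The vectors $A_2y$ have norm at most $2\gamma$. They depend linearly on $v$, so they lie in a union of $M$ subspaces of dimension at most $s$. Their width is at most

$$
2\gamma(\sqrt s+\sqrt{2\log M})\le2\gamma\sqrt{3H}.
$$

Adding the two bounds gives $w(T)\le5\gamma\sqrt H$. ∎

### A.4 Proof of Lemma 4

Fix $\varepsilon\ge\varepsilon_0$. Let $b\le1$ and $w$ be the radius and the width of $T(\varepsilon)$. If $b=0$, the only $P$ with $B(P)\le\varepsilon$ is $P^\star$. Otherwise $b\le Cw$, and the complexity bound gives $w\le Cb\sqrt n$.

Let $\mathcal S$ be the supremum of $|(v+y)^\top W(v+y)|$ over $v\in T(\varepsilon)$ and $y\in\operatorname{ran}P^\star$ with $\|y\|_2\le b$. This index set has radius at most $2b$ and width at most $Cw$. By (F2), $\mathcal S\le Zbw/\sqrt n$.

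Take $P$ with $B(P)\le\varepsilon$, and an orthonormal basis $u_1,\dots,u_k$ of its range. Write $y_i=P^\star u_i$ and $v_i=u_i-y_i\in T(\varepsilon)$. Then

$$
P-P^\star=\sum_i(v_iv_i^\top+v_iy_i^\top+y_iv_i^\top)-\Big(P^\star-\sum_iy_iy_i^\top\Big).
$$

The last matrix is positive semidefinite and supported on $\operatorname{ran}P^\star$. Its trace is $\sum_i\|v_i\|_2^2\le kb^2$.

We have $|v_i^\top Wv_i|\le\mathcal S$ and $\|P^\star WP^\star\|_{\rm op}\le\mathcal S/b^2$. Polarization gives $|v_i^\top Wy_i|\le\mathcal S/(2b)$. Hence

$$
\sup_{B(P)\le\varepsilon}|\langle W,P-P^\star\rangle|\le3k\mathcal S/b\le Z\sqrt{\varepsilon\varepsilon_0}.
$$

Let $X_l$ be this supremum at $\varepsilon=2^l\varepsilon_0$, divided by $\varepsilon_0$. Its $L^q$-norm is at most $C_q2^{l/2}$. Splitting $\mathcal D$ into the dyadic shells of $B$ shows that (6) holds with

$$
Z=1+X_0+\sum_{l\ge1}(X_l-2^{l-2})_+ .
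$$

Since $(x-a)_+\le x^3/a^2$, the $l$-th term has $L^q$-norm at most $C_q'2^{-l/2}$. So $Z$ has the required moments. Finally, $B(\widetilde P)\le\langle W,\widetilde P-P^\star\rangle$, and (6) gives $B(\widetilde P)\le2Z\varepsilon_0$. ∎

### A.5 Proof of Lemma 5

The claim is trivial if $\dim L=k$. Otherwise, take as dictionary all rank-$k$ projectors with range in $L$, and let $\varepsilon_0=r_k(L)$. Use coordinates in an ordered eigenbasis of $\Sigma$ compressed to $L$, with $P^\star$ projecting onto the first $k$.

Let $\varepsilon\ge\varepsilon_0$ and $B(P)\le\varepsilon$. Every $u\in\operatorname{ran}P$ with $\|u\|_2\le1$ has $u_j^2\le P_{jj}$. By Lemma 2,

$$
\sum_{j>k}\{\lambda_k(L)-\lambda_j(L)+\varepsilon_0\}u_j^2\le2\varepsilon .
$$

Thus $T(\varepsilon)$ lies in an ellipsoid, and

$$
w(T(\varepsilon))^2\le2\varepsilon\sum_{j>k}\frac1{\lambda_k(L)-\lambda_j(L)+\varepsilon_0}=2n\varepsilon\varepsilon_0 .
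$$

Lemma 4 completes the proof. ∎
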